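# Inference on the Change Point for Dynamic Graphical Models of Arbitrary Dimension and without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaul, Zhang, Tsampourakis and Michailidis (2020) locate the change point of a subgaussian graphical model with error $O_p(\psi^{-2})$, where $\psi$ is a normalized jump size, and derive the limit law of the error. With $p$ nodes, maximal degree $s$ and at least $Tl_T$ observations on each side of the change, they require $Tl_T\psi^2$ to exceed both $s^2\log^3(p\vee T)$ and a power of $T$. We prove that $Tl_T\psi^2\to\infty$ suffices, with no restriction on $s$ or $p$. A lower bound shows that neither this condition nor the rate can be improved, and the rate needs only four moments. Nothing is lost in the limit. For a vanishing jump, each limit of our estimator is theirs multiplied by a factor in $[0,1]$, and the factor is zero whenever their limit is asymmetric. For a non-vanishing jump and any prescribed radius, a refined estimator is asymptotically at least as likely as theirs to lie within that radius of the change point. One confidence interval, which requires no model for the increments, is valid in both regimes.

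*Keywords: change point, dynamic graphical models, dimension-free bounds, limiting distribution, minimax optimality.*

## 1 Introduction and problem formulation

A graphical model records which pairs of variables remain associated after all the others are accounted for. When data arrive over time this structure may break, and one wants to date the break and to report the accuracy of the date. Kolar and Xing (2012) and Roy et al. (2017), among others, gave error bounds for sparse graphs. Kaul et al. (2020), henceforth KZTM, obtained a rate free of logarithms and, with it, limit distributions in high dimensions. The journal version (Kaul et al., 2023) has the same rate and the same two types of limit, and adds intervals that adapt to the regime. Our references to numbered statements are to the 2020 paper.

Other work restricts the dimension or the form of the change. Wang et al. (2021) obtain near optimal rates in terms of the operator norm of the change, for $p$ smaller than the segment length. Li et al. (2023) use the Frobenius norm for Gaussian data, with segment length times squared jump exceeding $p^2$. Dette et al. (2022) prove consistency when the changed entries exceed a threshold that grows with $\log p$. Liu and Liu (2026) derive limit laws after recovering the affected coordinates, again with $\log p$ restricted. For a shift in mean, Wang and Shao (2020) obtain a limit law without sparsity, assuming weak dependence among the coordinates.

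KZTM give evidence that a strong sparsity assumption may be the price of inference, and leave its necessity unproved. We show that in their model neither sparsity nor any bound on the dimension is needed.

**Problem formulation.** Let $z_1,\dots,z_T\in\mathbb R^p$ be independent and centered, with
$$
Ez_tz_t^\top=\begin{cases}\Sigma,&t\le k^0,\\ \Delta,&t>k^0,\end{cases}\qquad k^0=\lfloor T\tau^0\rfloor,\qquad n=k^0\wedge(T-k^0).
$$
The nodewise regression coefficients are $\mu_{(j)}=\Sigma_{-j,-j}^{-1}\Sigma_{-j,j}$ and $\gamma_{(j)}=\Delta_{-j,-j}^{-1}\Delta_{-j,j}$, and $s$ is the largest number of nonzero entries in any of them. Let $M_1$ be the matrix whose $j$th column has $1$ in position $j$ and $-\mu_{(j)}$ elsewhere. Define $M_2$ in the same way from $\gamma_{(j)}$. The jump size of KZTM is
$$
\psi=\|\eta\|_F/\sqrt p,\qquad \eta=M_2-M_1 .
$$

Call a function $u:\mathbb R^p\to\mathbb R$ a *score*, and put $Q(k,u)=\sum_{t\le k}u(z_t)$. The least squares estimator of KZTM maximizes $Q(\cdot,u)$, with $u$ a plug-in estimate of
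$$
u^0(z)=p^{-1}\big(\|M_2^\top z\|^2-\|M_1^\top z\|^2\big).
$$
Their theorems assume, for some $b>0$, that
$$
Tl_T\psi^2\gtrsim s^2\log^2(p\vee T)\,\{\log(p\vee T)\vee T^{2b}\},\qquad n\ge Tl_T. \tag{1.1}
$$
The limits they obtain are those of the oracle that knows $u^0$.

**Estimation criterion.** We do not estimate $M_1$ or $M_2$. We learn a score directly, using one of two maps into a Hilbert space $\mathbb H$:
$$
\Phi_2(z)=\frac{zz^\top}{\sqrt p},\qquad \Phi_\infty(z)=\Big(\frac{z^{\otimes j}}{j!\,p^{j/4}}\Big)_{j\ge0}.
$$
With $x=z^\top z'/\sqrt p$, the inner products $\langle\Phi(z),\Phi(z')\rangle$ are $x^2$ and $g(x)=\sum_{j\ge0}x^j/(j!)^2$, respectively.

Write $Y_t=\Phi(z_t)$, and pair the two ends of the sample by $d_i=Y_i-Y_{T+1-i}$. Take an integer $N\le n/5$ and a number $\Lambda\ge0$. The first $N$ pairs are reserved for tuning. Starting from $\hat A_0=0$, set
$$
\hat A_i=\hat A_{i-1}+N^{-1}\big(1-\Lambda\langle\hat A_{i-1},d_{N+i}\rangle\big)\,d_{N+i},\qquad i=1,\dots,N. \tag{1.2}
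$$
With $\bar Y=(2N)^{-1}\sum_{i=2N+1}^{3N}(Y_i+Y_{T+1-i})$, define
$$
\hat u(z)=\langle\hat A_N,\Phi(z)-\bar Y\rangle,\qquad \tilde k=\operatorname*{arg\,max}_{4N\le k\le T-4N}Q(k,\hat u). \tag{1.3}
$$
Computing $\tilde k$ takes $O(NT)$ inner products, all between distinct observations. This is why the dimension disappears. The norm $\|Y_t\|$ grows with $p$, but $\langle Y_t,Y_{t'}\rangle$ has bounded moments for $t\ne t'$.

**Key contributions.** Theorem 2.1 gives the rate $O_p(\psi^{-2})$ with (1.1) replaced by $Tl_T\psi^2\to\infty$, and Theorem 2.2 is the matching lower bound. Our main results, Theorems 2.3 and 2.4, show that under the same condition one can match or beat the limit laws of the oracle that knows $u^0$. They hold for complete graphs and for $p$ growing faster than any exponential of $T$. Theorem 2.5 gives the confidence interval. Section 3 makes the tuning data driven, and dispenses with knowledge of $l_T$ when $n\psi^2\gtrsim\log\log T$.

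Several ingredients are borrowed. Avoiding the diagonal of a Gram matrix goes back to Chen and Qin (2010) and Li and Chen (2012), and $\sqrt{p/n}$ is the known Frobenius threshold for covariance testing (Cai and Ma, 2013). Gao et al. (2023) learn a direction from the two ends of a series in order to test for a mean change. Regularized kernel discriminants were brought to change point analysis by Harchaoui et al. (2008). Recursion (1.2) is the rule of Widrow and Hoff (1960). Its usual analysis in Hilbert space (e.g., Dieuleveut and Bach, 2016) needs a step size of order at most $\|Y_t\|^{-2}$, which our step size need not satisfy. The new steps are an analysis of (1.2) that involves neither $\|Y_t\|$ nor the trace of its covariance, and the comparison of limit laws.

**Form of the limit distributions.** Let $W$ be a two-sided standard Brownian motion. When $\psi\to0$, the rescaled estimator of KZTM converges to the maximizer of
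$$
Z(r)=\begin{cases}2W(r)-|r|,&r\le0,\\ 2(\sigma_2^*/\sigma_1^*)W(r)-(\sigma_2^2/\sigma_1^2)\,r,&r>0,\end{cases}
$$
with the constants of Condition D below. If $\sigma_1=\sigma_2$ and $\sigma_1^*=\sigma_2^*$, this maximizer is $\zeta=\arg\max_r\{2W(r)-|r|\}$, which has a density (Bai, 1997).

When $\psi\to\psi_\infty>0$, their limit is the maximizer of a two-sided random walk $\mathcal C_\infty$ on $\mathbb Z$ with $\mathcal C_\infty(0)=0$. Its steps are independent, with law $\mathcal L_1$ going left and $\mathcal L_2$ going right (Condition D′).

**Notation.** Limits are taken as $T\to\infty$, and the whole model may depend on $T$. The letter $C$ denotes constants that depend only on $\sigma,\kappa,\phi$ below and on the constants implicit in Condition C. Tensors carry the Hilbert–Schmidt norm. Ties in an argmax are resolved in favor of the smallest index.

## 2 Theoretical analysis

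In this section the tuning parameters are nonrandom. Section 3 chooses them from the data.

### 2.1 Rate of convergence

**Condition A (model parameters).** *(i) The eigenvalues of $\Sigma$ and $\Delta$ lie in a fixed interval $[\kappa,\phi]\subset(0,\infty)$. (ii) $n\ge Tl_T$ and $Tl_T\psi^2\to\infty$.*

**Condition B (subgaussian data).** *The $z_t$ are identically distributed on each side of $k^0$, and $E\exp(v^\top z_t)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$, with $\sigma$ fixed. Under this condition we use $\Phi=\Phi_\infty$.*

This is the distributional setting of KZTM, whose limit arguments also treat each segment as i.i.d. The dependence among coordinates is otherwise arbitrary. For the rate alone, the following is enough.

**Condition B₄ (four moments).** *$E(v^\top z_t)^4\le\sigma^4\|v\|^4$ for all $t$ and $v$. The laws may vary with $t$. Under this condition we use $\Phi=\Phi_2$ and $\Lambda=0$.*

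In either case $EY_t$ equals some $\theta_1$ for $t\le k^0$ and some $\theta_2$ for $t>k^0$. Put
$$
D=\theta_1-\theta_2,\qquad \delta=\|D\|,\qquad \bar\theta=(\theta_1+\theta_2)/2 .
$$
Lemma C.2 shows that $\psi\le C\delta$ and $\delta\le C$.

**Condition C (tuning).** *$N$ and $\Lambda$ are nonrandom, $5N\le n$ and $N\delta^2\to\infty$. Under Condition B, $\Lambda\ge1$ and $\Lambda\asymp\{(N\delta^2)\wedge\delta^{-2}\}^{1/8}$.*

Under Condition A the choice $N=\lfloor Tl_T/5\rfloor$ is admissible. Condition C implies
$$
\varepsilon:=\frac{(1+\Lambda)^4}{N\delta^2}\to0 .
$$

For $A\in\mathbb H$ with $\langle A,D\rangle\neq0$, define the noise to signal ratio
$$
\mathcal V(A)=\frac{\max_{t\le k^0}\operatorname{var}\langle A,Y_t\rangle+\max_{t>k^0}\operatorname{var}\langle A,Y_t\rangle}{2\langle A,D\rangle^2}.
$$
Let
$$
a=E\hat A_N,\qquad h=\langle a,D\rangle,\qquad V=\mathcal V(a),\qquad y_t=\langle a,Y_t-\bar\theta\rangle/h .
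$$
The variable $y_t$ has mean $1/2$ before the change and $-1/2$ after it. Let $\mathcal F$ be generated by the first $3N$ and the last $3N$ observations.

**Lemma 2.1.** *Suppose Conditions A, C and either B or B₄ hold. For large $T$ we have $\|a\|^2\le h$ and $h\ge\delta^2/\{C(1+\Lambda)\}$, and the following.*

*(i) $V\le C\delta^{-2}$. Under Condition B, every $A\in\mathbb H$ with $\langle A,D\rangle\ne0$ satisfies*
$$
V\le\mathcal V(A)+\frac{\|A\|^2}{2\Lambda\langle A,D\rangle^2}. \tag{2.1}
$$

*(ii) For $3N<t\le T-3N$ we can write $\hat u(z_t)/h=y_t+\beta_t+\chi_t$. Here $\beta_t$ is $\mathcal F$-measurable, the pairs $(y_t,\chi_t)$ are independent given $\mathcal F$, $E(\chi_t\mid\mathcal F)=0$, and*
$$
E\max_t\beta_t^2\le C\varepsilon,\qquad E\chi_t^2\le C\varepsilon\delta^{-2}.
$$

Part (i) lets the learned score compete with every polynomial score, including $u^0$. Part (ii) says that the cost of learning is negligible on the time scale $\delta^{-2}$.

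**Theorem 2.1.** *Suppose Conditions A, C and either B or B₄ hold. For large $T$ and all $r>0$,*
$$
P(|\tilde k-k^0|\ge r)\le \frac{C(V+\varepsilon\delta^{-2})}{r}+C\varepsilon. \tag{2.2}
$$
*In particular, $\tilde k-k^0=O_p(\delta^{-2})=O_p(\psi^{-2})$.*

**Remark 2.1 (Gaussian data).** The bound can be much smaller than $\psi^{-2}$. For Gaussian data, $\operatorname{var}(z_t^\top Mz_t)\le2\phi^2\|M\|_F^2$ for every matrix $M$. With $\Phi_2$ and $\Lambda=0$ we have $a=(\Sigma-\Delta)/\sqrt p$, so (2.2) gives
$$
\tilde k-k^0=O_p\Big(\frac1{\|\Sigma-\Delta\|_F^2}+\frac{p^2}{N\|\Sigma-\Delta\|_F^4}\Big)=O_p\Big(\psi^{-2}\Big\{\frac1p+\frac1{N\psi^2}\Big\}\Big).
$$
This is $o_p(\psi^{-2})$ as soon as $p\to\infty$.

No such gain is possible over the whole subgaussian class. Let $\mathcal P$ be the set of models that satisfy Condition B with $\sigma^2=3/2$ and have eigenvalues in $[3/4,5/4]$, degree $s=1$, jump size $\psi$ and $n\ge n_0$.

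**Theorem 2.2.** *Let $p$ be even and $0<\psi\le1/2$, and let $n_0,r$ be positive integers with $n_0+r\le T/2$. Every estimator $\hat k$ satisfies*
$$
\sup_{\mathcal P}P(|\hat k-k^0|\ge r)\ge\tfrac14\exp\{-6\psi^2(r\wedge n_0)\}.
$$

The choice $r=\lceil\psi^{-2}\rceil$ shows that the rate $\psi^{-2}$ is optimal in every even dimension. Next take $n_0=\lceil Tl_T\rceil$ and $r=\lfloor T/2\rfloor-n_0$. If $Tl_T\psi^2$ stays bounded while $T\psi^2\to\infty$, then errors of order $T\gg\psi^{-2}$ have probability bounded away from zero. So Condition A(ii) is necessary for a uniform $O_p(\psi^{-2})$ rate, except when $T\psi^2$ is bounded and the rate is vacuous.

### 2.2 Asymptotic distribution

We begin with a limit law that needs no further condition.

**Lemma 2.2.** *Suppose Conditions A, B and C hold, $\delta\to0$ and $\delta^2V\to v\in[0,\infty)$. Then $\delta^2(\tilde k-k^0)\Rightarrow v\zeta$.*

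To compare it with the limit of KZTM we need the constants in $Z$. The next condition is their Condition D in matrix form.

**Condition D.** *With $t_1=k^0$ and $t_2=k^0+1$, the following limits exist in $(0,\infty)$ for $i=1,2$:*
$$
\frac{E\|\eta^\top z_{t_i}\|^2}{p\psi^2}\to\sigma_i^2,\qquad \frac{\operatorname{var}(z_{t_i}^\top M_i\eta^\top z_{t_i})}{p^2\psi^2}\to\sigma_i^{*2}.
$$

Put $c_T=\sigma_1^4\psi^2/\sigma_1^{*2}$. Theorem 2.2 of KZTM states that, under a slight strengthening of (1.1), $c_T$ times their error converges in law to $\arg\max Z$.

**Theorem 2.3 (vanishing jump).** *Suppose Conditions A, B, C and D hold and $\psi\to0$. Let $\rho_T=c_TV$.*

*(i) $\limsup\rho_T\le1$. If $\sigma_1\ne\sigma_2$ or $\sigma_1^*\ne\sigma_2^*$, then $\rho_T\to0$.*

*(ii) Along any subsequence on which $\rho_T\to\rho$,*
$$
c_T(\tilde k-k^0)\Rightarrow\rho\,\operatorname*{arg\,max}_{r\in\mathbb R}Z(r).
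$$

*Consequently, for every $x>0$,*
$$
\limsup P(c_T|\tilde k-k^0|>x)\le P(|\arg\max Z|>x). \tag{2.3}
$$

An asymmetric Brownian limit is therefore a sign that the least squares estimator is not rate optimal for the model at hand. Unequal drifts reveal a better quadratic score. Unequal variances reveal a change in the fourth moments, which $\Phi_\infty$ detects.

**Remark 2.2 (both extremes occur).** Let $p$ be even, and let $\Pi$ be the permutation matrix that exchanges coordinates $2j-1$ and $2j$ for each $j$. Take independent signs $\xi_t$ with mean $\psi$ for $t\le k^0$ and mean $-\psi$ afterwards, and let
$$
z_t\mid\xi_t\sim\mathcal N(0,\,I+\xi_t\Pi/2). \tag{2.4}
$$
Then $\Sigma=I+\psi\Pi/2$, $\Delta=I-\psi\Pi/2$ and $\eta=\psi\Pi$. Let $p\to\infty$ and $\psi\to0$. Since $z_t^\top\Pi z_t/p-\xi_t/2\to0$ in $L^2$, Condition D holds with $\sigma_i^2=1$ and $\sigma_i^{*2}=1/4$.

Suppose the means of a score given $\xi_t=1$ and $\xi_t=-1$ differ by $w$. Its mean then shifts by $\psi w$ at the change, and its variance is at least $(1-\psi^2)w^2/4$. Hence $\rho_T\ge1-\psi^2$, and $\rho=1$.

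Now append to $z_t$ an independent Gaussian vector $z_t'$ with the same covariance. The jump size is unchanged, and Condition D holds with $\sigma_i^2=1$ and $\sigma_i^{*2}=1/16$. Applying (2.1) to the score $z'^\top\Pi z'/p$ gives $\psi^2V\le C(p^{-1}+\Lambda^{-1})$. If $\delta\to0$ then $\Lambda\to\infty$, and if $\delta$ stays away from zero then $\psi^2V\le C\psi^2/\delta^2\to0$. Thus $\rho=0$, although $Z$ is symmetric.

For the non-vanishing regime we use the continuity assumption of KZTM.

**Condition D′.** *$-u^0(z_{k^0})\Rightarrow\mathcal L_1$ and $u^0(z_{k^0+1})\Rightarrow\mathcal L_2$, where $\mathcal L_1$ and $\mathcal L_2$ have no atoms.*

These are the increments of their criterion at the true coefficients. (Their Condition B′ prints the cross term of the left increment with the opposite sign; see (A.3).)

The pairs $3N+1,\dots,4N$ have not been used so far. They supply replicates of the local problem in which the change point is known. Given integers $m,R$ with $mR\le N$, take disjoint blocks $I_1,\dots,I_m\subset\{3N+1,\dots,4N\}$ of size $R$. Series $b$ consists of the $z_i$, $i\in I_b$, followed by the $z_{T+1-i}$, $i\in I_b$. Series $0$ is $z_{k^0-R+1},\dots,z_{k^0+R}$. Writing series $b$ as $w_{b,1},\dots,w_{b,2R}$, let
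$$
e_b(u)=\Big(\operatorname*{arg\,max}_{0\le k\le2R}\sum_{t\le k}u(w_{b,t})\Big)-R .
$$

Fix an integer radius $x\ge0$, and take $R=\lfloor N^{1/3}\rfloor$ and $m=\lfloor N/R\rfloor$. Let $\mathcal U$ be the span of the constant function and the scores $\langle d_{N+i},\Phi(\cdot)\rangle$, $i\le R$. This is a Nyström subspace in the sense of Williams and Seeger (2001). Define
$$
\check u\in\operatorname*{arg\,min}_{u\in\mathcal U}\sum_{b=1}^m\mathbf 1\{|e_b(u)|>x\},\qquad \check k_x=\operatorname*{arg\,max}_{|k-\tilde k|\le R/2}Q(k,\check u). \tag{2.5}
$$

**Theorem 2.4 (non-vanishing jump).** *Suppose Conditions A, B and C hold and $\psi\to\psi_\infty>0$.*

*(i) If $-y_{k^0}$ and $y_{k^0+1}$ converge to laws without atoms, then $\tilde k-k^0$ converges in law to the maximizer of the two-sided random walk with these left and right steps.*

*(ii) Under Condition D′, for every integer $x\ge0$,*
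$$
\limsup P(|\check k_x-k^0|>x)\le P(|\arg\max\mathcal C_\infty|>x). \tag{2.6}
$$

The right side of (2.6) is the limiting error probability in Theorem 2.3 of KZTM. Unlike the estimator in (2.3), $\check k_x$ depends on $x$, and we make no claim that the minimization in (2.5) is fast. The interval below does not use it.

### 2.3 Confidence intervals

Fix $\alpha\in(0,1)$. Now take $m\to\infty$ with $m=o(N\delta^2)$, and $R=\lfloor N/m\rfloor$. Let $\hat q$ be the $\lceil(1-\alpha)(m+1)\rceil$th smallest of $|e_1(\hat u)|,\dots,|e_m(\hat u)|$.

**Theorem 2.5.** *Suppose Conditions A and C hold, together with either B, or B₄ with identically distributed observations on each side. Then*
$$
\liminf P(|\tilde k-k^0|\le\hat q)\ge1-\alpha,\qquad \hat q=O_p(V+\varepsilon\delta^{-2})=O_p(\psi^{-2}).
$$
*Under the assumptions of Theorem 2.3, moreover, $P(c_T\hat q\le x)\to1$ for every $x$ with $P(|\arg\max Z|\le x)>1-\alpha$.*

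In the vanishing regime, then, $\tilde k\pm\hat q$ is asymptotically no longer than the symmetric interval based on the limit of KZTM.

**Remark 2.3.** Coverage requires no choice of regime, no model for $\mathcal L_i$, and neither Condition D nor D′. This matters for Gaussian data. There the second ratio in Condition D is $O(1/p)$, by the variance bound of Remark 2.1, so Condition D fails whenever $p\to\infty$. The rank argument behind the coverage comes from conformal prediction (Vovk et al., 2005). Dandapanthula and Ramdas (2025) and Hore and Ramdas (2026) construct conformal sets for a change point with exact finite sample coverage. What Theorem 2.5 contributes is the control of length in every dimension.

## 3 Construction of a feasible $O_p(\psi^{-2})$ estimator

Condition C involves the unknown $\delta$, but only up to a constant factor. For an index set $I$ of size $i\ge2$, put
$$
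U(I)=\binom i2^{-1}\sum_{j<j',\ j,j'\in I}\langle d_j,d_{j'}\rangle .
$$

---

**Algorithm 1.**

**Step 1.** Choose $(N,\hat\delta^2)$ by one of two rules.

(a) *$l_T$ known.* Set $N=\lfloor Tl_T/5\rfloor$. Let $\hat\delta^2$ be the largest number $2^j$, $j\in\mathbb Z$, that does not exceed $U(\{1,\dots,N\})\vee N^{-1}$.

(b) *$l_T$ unknown.* Fix a threshold $\omega$, and let $G$ be the least odd integer exceeding $\log\log T$. For $i=2,4,8,\dots$ with $10Gi\le T$, split $\{1,\dots,Gi\}$ into $G$ consecutive blocks $I$ of size $i$. Stop at the first $i$ for which the median of the values $iU(I)$ is at least $\omega$, or at the last $i$ if there is none. Set $N=Gi$ and $\hat\delta^2=\omega/i$.

**Step 2.** Set $\Lambda=1\vee\{(N\hat\delta^2)\wedge\hat\delta^{-2}\}^{1/8}$, or $\Lambda=0$ if $\Phi_2$ is used. Compute $\tilde k$ from (1.2) and (1.3).

**Step 3.** Compute $\hat q$ with $m=\lceil(N\hat\delta^2)^{1/2}\rceil$.

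**Output:** $\tilde k$ and $[\tilde k-\hat q,\ \tilde k+\hat q]$.

---

Rule (b) uses the median device of Nemirovski and Yudin (1983). Neither rule needs an initial guess of $k^0$.

**Theorem 3.1.** *Suppose Condition A and either B or B₄ hold. For rule (b), suppose also that $\omega\ge\omega_0$ and $n\psi^2\ge C_0\,\omega\log\log T$, where $\omega_0$ and $C_0$ are suitable constants depending only on $\sigma,\kappa,\phi$. Then there are four nonrandom sequences of values for $(N,\hat\delta^2)$, each satisfying*
$$
5N\le n,\qquad N\delta^2\to\infty,\qquad \delta^2/4\le\hat\delta^2\le2\delta^2,
$$
*such that Step 1 returns one of them with probability tending to one.*

The threshold $\omega$ may diverge slowly, so $\omega_0$ need not be known.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the output of Algorithm 1 satisfies $\tilde k-k^0=O_p(\psi^{-2})$. With Algorithm 1 in place of Condition C, inequalities (2.3) and (2.6) remain true under the other assumptions of their theorems. So do the coverage statement, the bound $\hat q=O_p(\psi^{-2})$ and the last assertion of Theorem 2.5.*

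---

# Supplementary materials

## A Proofs of results in Section 2

For a random element $X$ of $\mathbb H$ with $E\|X\|^q<\infty$, where $q\in\{2,4\}$, write
$$
[X]_q=\|EX^{\otimes q}\|^{1/q}.
$$
We use the rules of Lemma C.1 for this quantity, and the bound $[Y_t]_q\le K$ of Lemma C.2. Appendix C does not depend on Appendices A and B. Under Condition B, $S_1$ and $S_2$ denote the covariance operators of $Y_t$ on the two sides, and
$$
H=E\,d_1\otimes d_1=S_1+S_2+D\otimes D .
$$

**Proof of Lemma 2.1.** The elements $d_1,\dots,d_n$ are independent with mean $D$. Under Condition B₄, $\hat A_N$ is an average of $N$ of them. Hence $a=D$, $h=\delta^2$ and $V\le K^2\delta^{-2}$, and Lemma C.1(c) gives
$$
[\hat A_N-a]_2^2\le C(1+\Lambda)^2/N. \tag{A.1}
$$
Steps 1 and 2 prove the corresponding facts under Condition B. Step 3 covers both cases.

*Step 1: the mean.* We have $\|H\|_{\rm op}\le[d_1]_2^2\le4K^2$ and $(1+\Lambda)^4/N=\varepsilon\delta^2\to0$. So for large $T$ the operator $L=I-\Lambda H/N$ satisfies $0\preceq L\preceq I$. Taking expectations in (1.2),
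$$
E\hat A_i=N^{-1}\sum_{j=0}^{i-1}L^jD,\qquad\text{so}\qquad \|E\hat A_i\|\le\delta .
$$
In particular $a=f(H)D$, where $f(x)=\{1-(1-\Lambda x/N)^N\}/(\Lambda x)$ and $f(0)=1$. For $0\le y\le N$ we have $(1-y)_+\le(1-y/N)^N\le1/(1+y)$. Therefore, on the spectrum of $H$,
$$
\frac1{1+\Lambda x}\le f(x)\le1\wedge\frac1{\Lambda x}.
$$
Since $h=\langle D,f(H)D\rangle$, it follows that
$$
\|a\|^2\le h,\qquad h\ge\frac{\delta^2}{1+4K^2\Lambda},\qquad \langle a,Ha\rangle\le \frac h\Lambda .
$$
For any $A$, the Cauchy–Schwarz inequality gives
$$
\langle A,D\rangle^2\le\langle A,f(H)^{-1}A\rangle\,h\le(\|A\|^2+\Lambda\langle A,HA\rangle)\,h .
$$
Also $2\mathcal V(A)+1=\langle A,HA\rangle/\langle A,D\rangle^2$. Combining these,
$$
2V+1\le\frac1{\Lambda h}\le2\mathcal V(A)+1+\frac{\|A\|^2}{\Lambda\langle A,D\rangle^2}.
$$
This is (2.1). Taking $A=D$ and using $\Lambda\ge1$ gives $V\le(K^2+1)\delta^{-2}$.

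*Step 2: the fluctuation.* Let $X_i=\hat A_i-E\hat A_i$. Then $X_i=LX_{i-1}+\nu_i/N$, where $\nu_i$ is $(1-\Lambda\langle\hat A_{i-1},d_{N+i}\rangle)d_{N+i}$ minus its conditional mean given $d_{N+1},\dots,d_{N+i-1}$. All these elements are square integrable, by induction, because $E\|d_1\|^4<\infty$. By Lemma C.1(b)–(d),
$$
[\nu_i]_2\le[d_1]_2+\Lambda[\hat A_{i-1}]_2[d_1]_4^2\le C\Lambda\,(1+[X_{i-1}]_2).
$$
Since $E\,X_{i-1}\otimes\nu_i=0$ and $\|L\|_{\rm op}\le1$, Lemma C.1(c) yields
$$
1+[X_i]_2^2\le(1+C\Lambda^2/N^2)\,(1+[X_{i-1}]_2^2).
$$
Thus $[X_N]_2^2\le\exp(C\Lambda^2/N)-1$. As $\Lambda^2/N\to0$, (A.1) follows.

*Step 3: the decomposition.* Put $\Gamma=(\hat A_N-a)/h$. By (A.1) and the lower bound on $h$, we have $[\Gamma]_2^2\le C\varepsilon\delta^{-2}$. The identity in (ii) holds with
$$
\chi_t=\langle\Gamma,Y_t-EY_t\rangle,\qquad \beta_t=\pm\tfrac12\langle\Gamma,D\rangle-\langle a/h+\Gamma,\ \bar Y-\bar\theta\rangle,
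$$
where the sign is $+$ for $t\le k^0$. The measurability and independence claims hold by construction. The elements $\Gamma$, $\bar Y$ and $Y_t$ are independent, and $[\bar Y-\bar\theta]_2^2\le K^2/(2N)$. Lemma C.1(a) now gives $E\chi_t^2\le C\varepsilon\delta^{-2}$, as well as
$$
E\langle\Gamma,D\rangle^2\le C\varepsilon,\qquad E\langle\Gamma,\bar Y-\bar\theta\rangle^2\le\frac{C\varepsilon}{N\delta^2}\le C\varepsilon .
$$
Finally, $E\langle a/h,\bar Y-\bar\theta\rangle^2\le V/(2N)\le C\varepsilon$. ∎

**Proof of Theorem 2.1.** We may take $r$ to be an integer. The event $\max_t|\beta_t|\le1/4$ has probability at least $1-C\varepsilon$. Put $X_t=y_t-Ey_t+\chi_t$. Given $\mathcal F$, these variables are independent and centered, and $EX_t^2\le C(V+\varepsilon\delta^{-2})$.

The point $k^0$ lies in the search range, so $Q(\tilde k,\hat u)\ge Q(k^0,\hat u)$. On the event above, $\tilde k=k^0+j$ with $j\ge r$ therefore implies
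$$
\sum_{t=k^0+1}^{k^0+j}X_t\ge j/4 .
$$
By (D.1), the probability that this occurs for some $j\ge r$ is at most $C(V+\varepsilon\delta^{-2})/r$. The case $\tilde k\le k^0-r$ is the same with time and sign reversed. The last claim follows from $V\le C\delta^{-2}$, $\varepsilon\to0$ and $\psi\le C\delta$. ∎

**Proof of Theorem 2.2.** Let $P_\pm$ be the law of $z_t$ in (2.4) when $E\xi_t=\pm\psi$. Both are mixtures of centered Gaussian laws with covariance at most $3I/2$, so they are subgaussian with $\sigma^2=3/2$. Their covariances are $I\pm\psi\Pi/2$. Each nodewise regression has the single nonzero coefficient $\pm\psi/2$. So $s=1$ and the jump size is $\psi$, in either order. By the data processing inequality, the Kullback–Leibler divergence in either direction is at most that between the laws of the signs, which is
$$
\psi\log\frac{1+\psi}{1-\psi}\le3\psi^2 .
$$

First compare changes from $P_+$ to $P_-$ at $n_0$ and at $n_0+2r$. The joint laws differ in $2r$ factors, so their divergence is at most $6r\psi^2$.

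Next compare a change from $P_+$ to $P_-$ at $n_0$ with a change from $P_-$ to $P_+$ at $T-n_0$. These joint laws differ only in the first $n_0$ and the last $n_0$ factors, so their divergence is at most $6n_0\psi^2$.

In both comparisons the two change points are at least $2r$ apart. Apply (D.2) to the test that selects the one nearer to $\hat k$. ∎

**Proof of Lemma 2.2.** If $v=0$, the claim follows from (2.2). Let $v>0$, and let $V_1,V_2$ be the variances of $y_t$ on the two sides, so that $V=(V_1+V_2)/2$. Condition C gives $\Lambda\le C\delta^{-1/4}$. By Lemma 2.1,
$$
\|a/h\|^2\le1/h\le C\Lambda\delta^{-2}. \tag{A.2}
$$
Lemma C.2(c) then shows that $\delta^2|V_1-V_2|\le C\Lambda\delta^{1/2}\to0$. Hence $\delta^2V_i\to v$ for both $i$.

For $r\in\delta^2\mathbb Z$ define
$$
\mathbb M_T(r)=\frac{\delta^2}{h}\big\{Q(k^0+r\delta^{-2},\hat u)-Q(k^0,\hat u)\big\},
$$
and interpolate linearly. Fix $r_0>0$. Because $N\delta^2\to\infty$ and $5N\le n$, the indices with $|r|\le r_0$ eventually lie in the search range. Insert the decomposition of Lemma 2.1(ii). On $[-r_0,r_0]$ its terms contribute as follows.

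- The $\beta_t$ contribute $O_p(\varepsilon^{1/2})$, uniformly.
- By Doob's inequality given $\mathcal F$, the supremum of the contribution of the $\chi_t$ has second moment $O(\delta^4\cdot\delta^{-2}\cdot\varepsilon\delta^{-2})=O(\varepsilon)$.
- The means $Ey_t$ contribute $-|r|/2$.
- The variables $\delta^2(y_t-Ey_t)$ are independent, with variances $\delta^2(v+o(1))$. By (A.2) and Lemma C.1(a), their fourth moments are at most $C\Lambda^2\delta^4$. These sum to $O(\Lambda^2\delta^2)\to0$, which is Lyapunov's condition.

By (D.3), $\mathbb M_T$ converges weakly to $\sqrt v\,W(r)-|r|/2$ in the uniform norm on compact sets. By Brownian scaling, the almost surely unique maximizer of the limit has the law of $v\zeta$. Theorem 2.1 makes $\delta^2(\tilde k-k^0)$ tight, and (D.4) completes the proof. ∎

**Proof of Theorem 2.3.** It suffices to show that every subsequence has a further subsequence along which the claims hold. Since $\psi\le C\delta$, we may assume that $\delta/\psi$ has a limit in $(0,\infty]$ and that $\delta^2V\to v$.

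If $\delta/\psi\to\infty$, then $\rho_T=O(\psi^2/\delta^2)\to0$ and $c_T(\tilde k-k^0)=O_p(\psi^2/\delta^2)=o_p(1)$. All claims hold in this case.

Suppose now that $\delta/\psi$ has a finite limit. Then $\delta\to0$ and $\Lambda\to\infty$. Put $u^1(z)=\|\eta^\top z\|^2/p$. Expanding the squares in $u^0$,
$$
u^0(z)=\frac2p\,z^\top M_1\eta^\top z+u^1(z)=\frac2p\,z^\top M_2\eta^\top z-u^1(z). \tag{A.3}
$$
We have $u^j=\langle A^j,\Phi(\cdot)\rangle$ for $j=0,1$, where $A^0$ and $A^1$ have only a component of degree two. These components are $2(\eta M_2^\top+M_1\eta^\top)/\sqrt p$ and $2\eta\eta^\top/\sqrt p$. By Lemma C.2(b),
$$
\|A^0\|\vee\|A^1\|\le C\psi. \tag{A.4}
$$

Minkowski's inequality over the columns of $\eta$ gives $\|u^1(z_t)\|_{L^2}\le C\psi^2$. The matrices $\Sigma M_1$ and $\Delta M_2$ are diagonal and $\eta$ has zero diagonal, so $Ez_{t_i}^\top M_i\eta^\top z_{t_i}=0$. Condition D and (A.3) therefore give
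$$
\frac{\langle A^0,D\rangle}{\psi^2}\to\sigma_1^2+\sigma_2^2,\qquad \frac{\langle A^1,D\rangle}{\psi^2}\to\sigma_1^2-\sigma_2^2,\qquad \frac{\langle A^0,S_iA^0\rangle}{\psi^2}\to4\sigma_i^{*2}.
$$
By (A.4) and Lemma C.2(c), $\psi^{-2}|\langle A^0,(S_1-S_2)A^0\rangle|\le C\delta^{1/2}\to0$. So the present case can occur only if $\sigma_1^*=\sigma_2^*$.

If $\sigma_1\ne\sigma_2$, then $\mathcal V(A^1)=O(1)$. Inequality (2.1) with $A=A^1$ gives $V=O(1+\psi^{-2}/\Lambda)$, so $\rho_T\to0$.

If $\sigma_1=\sigma_2$, then $c_T\mathcal V(A^0)\to1$. Inequality (2.1) with $A=A^0$ gives $\rho_T\le1+o(1)+O(1/\Lambda)$. This proves (i).

Finally, $c_T/\delta^2$ converges to some $c\in(0,\infty)$, and $\rho=cv$. Lemma 2.2 gives $c_T(\tilde k-k^0)\Rightarrow\rho\zeta$. Either $\rho=0$, or $Z$ is symmetric and $\arg\max Z=\zeta$. This proves (ii). Since $\rho\le1$ and $\zeta$ has no atoms, (2.3) follows. ∎

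The next lemma serves both parts of Theorem 2.4.

**Lemma A.1.** *Assume Condition B. Let $u$ be a nonrandom score, depending on $T$, with $Eu(z_t)^2$ bounded. Suppose $-u(z_{k^0})$ and $u(z_{k^0+1})$ converge to atomless laws with negative means. Let $u^*$ be an $\mathcal F$-measurable score with $E\{u^*(z_t)-u(z_t)\}^2\to0$ for $t=k^0,k^0+1$. Let $k^*$ maximize $Q(\cdot,u^*)$ over a nonrandom interval $[k^0-R_1,k^0+R_2]\subset[4N,T-4N]$, where $R_1\wedge R_2\to\infty$. Then $k^*-k^0$ converges in law to the maximizer of the two-sided walk with the limiting steps.*

*Proof.* The means of $u(z_t)$ on each side converge, by uniform integrability. The conditional means of $u^*(z_t)$ given $\mathcal F$ converge in probability to the same limits, and the conditional variances have bounded expectation. So (D.1) makes $k^*-k^0$ tight, as in the proof of Theorem 2.1.

For $j$ in any fixed finite set, $Q(k^0+j,u^*)-Q(k^0,u^*)$ differs by $o_p(1)$ from the same expression with $u$. These variables therefore converge jointly to the walk. The walk tends to $-\infty$ in both directions, and it has no ties because its steps have no atoms. Apply (D.4). ∎

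**Proof of Theorem 2.4.** Here $\delta$ is bounded away from zero. Part (i) is Lemma A.1 with $u=\langle a,\Phi(\cdot)-\bar\theta\rangle/h$ and $u^*=\hat u/h$. Lemma 2.1 supplies its hypotheses. We prove (ii) in three steps.

*Step 1: $\mathcal U$ contains an approximation of $u^0$.* Let $A^0$ be as in (A.4), so that $\|A^0\|\le C$. Put
$$
\lambda=R^{-1/3},\qquad A_\lambda=(H+\lambda I)^{-1}A^0,\qquad A^*=\frac1R\sum_{i=1}^R\langle A_\lambda,d_{N+i}\rangle\,d_{N+i}.
$$
Then $EA^*-A^0=-\lambda A_\lambda$, and $\lambda^2\langle A_\lambda,HA_\lambda\rangle\le\lambda\|A^0\|^2$. By Lemma C.1(c) and (d),
$$
[A^*-EA^*]_2^2\le R^{-1}\|A_\lambda\|^2[d_1]_4^4\le C/(R\lambda^2).
$$
Since $d_1$ is independent of $A^*$, Lemma C.1(a) gives
$$
E\langle A^*-A^0,H(A^*-A^0)\rangle=E\langle A^*-A^0,d_1\rangle^2\le CR^{-1/3}.
$$
The score $u^*=u^0+\langle A^*-A^0,\Phi(\cdot)-\bar\theta\rangle$ equals $\langle A^*,\Phi(\cdot)\rangle$ plus a constant, so it lies in $\mathcal U$. Every fixed $A$ satisfies $E\langle A,Y_t-\bar\theta\rangle^2\le\langle A,HA\rangle$. Hence $E\{u^*(z_t)-u^0(z_t)\}^2\to0$ for $t=k^0,k^0+1$.

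By (A.3), $-u^0(z_{k^0})$ and $u^0(z_{k^0+1})$ have means at most $-\kappa\psi^2$. By (A.4), their second moments are bounded. Lemma A.1 therefore gives $e_0(u^*)\Rightarrow\arg\max\mathcal C_\infty$.

*Step 2: the replicates estimate the risk uniformly.* For a fixed score $u$, let $\ell(u)=P(|e_0(u)|>x)$. Given $\mathcal F$, the space $\mathcal U$ is fixed, it has dimension at most $R+1$, and series $0,\dots,m$ are i.i.d. The vector $(e_b(u))_{1\le b\le m}$ is determined by the signs of at most $m(2R+1)^2$ linear functions of $u$, namely the differences of partial sums. By (D.5),
$$
E\sup_{u\in\mathcal U}\Big|\frac1m\sum_{b=1}^m\mathbf 1\{|e_b(u)|>x\}-\ell(u)\Big|\le C\Big(\frac{R\log N}{m}\Big)^{1/2}\to0 .
$$
Series $0$ is independent of $(\check u,u^*)$. Consequently
$$
P(|e_0(\check u)|>x)=E\ell(\check u)\le E\ell(u^*)+o(1)\to P(|\arg\max\mathcal C_\infty|>x).
$$

*Step 3: the search window.* By Theorem 2.1, $|\tilde k-k^0|\le R/2-x$ with probability tending to one. On that event, the window in (2.5) contains $[k^0-x,k^0+x]$ and is contained in $[k^0-R,k^0+R]$. If in addition $|e_0(\check u)|\le x$, then $\check k_x=k^0+e_0(\check u)$. This proves (2.6). ∎

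**Proof of Theorem 2.5.** Write $e_b=e_b(\hat u)$. Given $\mathcal F$, the variables $e_0,\dots,e_m$ are i.i.d. By exchangeability, $P(|e_0|\le\hat q)\ge1-\alpha$. The search range contains $[k^0-R,k^0+R]$, so $\tilde k-k^0=e_0$ whenever $|\tilde k-k^0|\le R$. By (2.2),
$$
P(|\tilde k-k^0|\le\hat q)\ge1-\alpha-\frac{C}{R\delta^2}-C\varepsilon .
$$
Both error terms tend to zero, because $m=o(N\delta^2)$.

The proof of (2.2) applies without change to each $e_b$. If $\hat q\ge r$, then at least $\lfloor\alpha(m+1)\rfloor$ of the $|e_b|$ are at least $r$, and this number exceeds $\alpha m/2$ for large $m$. Markov's inequality gives $P(\hat q\ge r)\le(2/\alpha)P(|e_1|\ge r)$. This yields the stated order of $\hat q$.

For the last assertion, use the subsequences from the proof of Theorem 2.3. If $\rho=0$, then $c_T\hat q=O_p(\rho_T+\varepsilon)=o_p(1)$. If $\rho>0$, apply the proof of Lemma 2.2 to series $1$ and $2$ together. Their $y$-terms are independent and all other terms are negligible. So $c_T(e_1,e_2)$ converges in law to a pair of independent copies of $\rho\zeta$. Computing two moments, we obtain
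$$
\frac1m\sum_{b=1}^m\mathbf 1\{c_T|e_b|\le x\}\to P(\rho|\zeta|\le x)\quad\text{in }L^2 .
$$
This limit is at least $P(|\arg\max Z|\le x)>1-\alpha$. Hence $P(c_T\hat q\le x)\to1$. ∎

## B Proofs of results in Section 3

**Proof of Theorem 3.1.** For $I\subset\{1,\dots,n\}$ of size $i$,
$$
U(I)-\delta^2=\frac2i\sum_{j\in I}\langle D,d_j-D\rangle+\binom i2^{-1}\sum_{j<j'}\langle d_j-D,d_{j'}-D\rangle .
$$
All summands are centered and mutually uncorrelated. So Lemma C.1(a) gives
$$
E\{iU(I)-i\delta^2\}^2\le C(1+i\delta^2). \tag{B.1}
$$

For rule (a), Condition A gives $N\delta^2\to\infty$. By (B.1), $U(\{1,\dots,N\})/\delta^2\to1$ in probability. So with probability tending to one, $\hat\delta^2$ is one of the at most four powers of two in $[\delta^2/4,2\delta^2]$.

For rule (b), take $\omega_0\ge1\vee4K^2$, so that $\delta^2\le\omega$. Let $i^*$ be the least of $2,4,8,\dots$ with $i^*\delta^2\ge2\omega$. Then $i^*\delta^2\le4\omega$. For $C_0$ large enough,
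$$
5Gi^*\le20G\omega/\delta^2\le n\le T/2 .
$$
For $i\le i^*$, (B.1) and Chebyshev's inequality give $P(|iU(I)-i\delta^2|\ge\omega/2)\le C/\omega$. The $G$ blocks are independent. So the median deviates from $i\delta^2$ by $\omega/2$ or more with probability at most
$$
2^G(C/\omega)^{G/2}\le e^{-2G}\le(\log T)^{-2},
$$
provided $\omega_0$ is large enough.

There are at most $\log_2T$ values of $i$, so with probability tending to one no such deviation occurs for any $i\le i^*$. The rule then stops at some $i\le i^*$ with $\omega/2\le i\delta^2\le4\omega$. At most four values of $i$ qualify. Each satisfies $5Gi\le n$, $Gi\delta^2\ge G\omega/2\to\infty$ and $\omega/i\in[\delta^2/4,2\delta^2]$. If fewer than four values occur under either rule, repeat one of them. ∎

**Proof of Corollary 3.1.** Each of the four sequences, with its $\Lambda$ and $m$, satisfies Condition C and the requirement on $m$ in Section 2.3. The event that Step 1 returns a given value $(N,\hat\delta^2)$ depends only on the first $N$ pairs. With that value held fixed, $\tilde k$, $\check k_x$ and $\hat q$ do not depend on those pairs, so they are independent of the event. Up to $o(1)$, each probability in question is thus a convex combination of the four corresponding probabilities under nonrandom tuning. The results of Section 2 apply to each of these. ∎

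## C Moment bounds used in the proofs

**Lemma C.1.** *Let $q\in\{2,4\}$, and assume that the required moments of the norms are finite.*

*(a) If $X$ and $X'$ are independent, then $\|\langle X,X'\rangle\|_{L^q}\le[X]_q[X']_q$, with equality if they have the same law.*

*(b) $[\cdot]_q$ satisfies the triangle inequality, it equals $\|\cdot\|$ on constants, and $\|EX\|\le[X]_2\le[X]_4$.*

*(c) For any $\sigma$-field $\mathcal G$ and bounded operator $L$, we have $[X-E(X\mid\mathcal G)]_2\le[X]_2$ and $[LX]_2\le\|L\|_{\rm op}[X]_2$. If $E\,X\otimes X'=0$, then $[X+X']_2^2\le[X]_2^2+[X']_2^2$.*

*(d) If $X$ and $X'$ are independent, then $[\langle X,X'\rangle X']_2\le[X]_2[X']_4^2$.*

*Proof.* (a) By independence, $E\langle X,X'\rangle^q=\langle EX^{\otimes q},EX'^{\otimes q}\rangle$. Apply the Cauchy–Schwarz inequality.

(b) Let $(X_1',X_2')$ be an independent copy of $(X_1,X_2)$. By (a) and Minkowski's inequality,
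$$
[X_1+X_2]_q^2=\|\langle X_1+X_2,X_1'+X_2'\rangle\|_{L^q}\le([X_1]_q+[X_2]_q)^2 .
$$
The claim on constants is immediate. If $X'$ is an independent copy of $X$, then $\|EX\|^2=E\langle X,X'\rangle$. So the last claim follows from (a) and the ordering of $L^q$ norms.

(c) Positive semidefinite operators have nonnegative Hilbert–Schmidt inner products, so that norm is monotone on them. Subtracting a conditional mean decreases $EX\otimes X$ in the semidefinite order, which gives the first claim. The second follows from $E\,LX\otimes LX=L(EX\otimes X)L^*$. In the third, the second moment operators add.

(d) Let $F=EX\otimes X$ and $F'=E\langle X,X'\rangle^2X'\otimes X'$. Then
$$
\|F'\|^2=E\langle X',FX'\rangle\langle X',F'X'\rangle=\langle F\otimes F',EX'^{\otimes4}\rangle\le\|F\|\,\|F'\|\,[X']_4^4 .
$$
Hence $\|F'\|\le[X]_2^2[X']_4^4$. ∎

**Lemma C.2.** *Assume Condition A(i). There is a constant $K$, depending only on $\sigma$, for which the following hold.*

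*(a) $[Y_t]_2\le K$ under Condition B₄, and $[Y_t]_4\le K$ under Condition B. In particular, $\delta\le2K$.*

*(b) $\|M_i\|_{\rm op}\le\phi/\kappa$ for $i=1,2$, and $\psi\le C\delta$.*

*(c) Under Condition B, $\|S_1-S_2\|_{\rm op}\le C\delta^{1/2}$.*

*Proof.* (a) Let $z,z'$ be independent, and suppose that all their unit linear forms have $L^r$ norm at most $b_r$, where $r\ge2$. By Minkowski's inequality, $\|z'\|$ has $L^r$ norm at most $b_r\sqrt p$. Conditioning on $z'$ shows that $x=z^\top z'/\sqrt p$ satisfies $\|x\|_{L^r}\le b_r^2$. Under Condition B₄ this gives $[Y_t]_2^2=\|x^2\|_{L^2}\le\sigma^4$.

Under Condition B we may take $b_r^2=c\sigma^2r$ with $c$ universal. Since $j^j\le e^jj!$,
$$
\|g(16|x|)\|_{L^4}\le1+\sum_{j\ge1}\frac{(64c\sigma^2j)^j}{(j!)^2}\le\exp(64ec\sigma^2). \tag{C.1}
$$
This bounds $[Y_t]_4^2=\|g(x)\|_{L^4}$. Also $g(y)\le e^{2\sqrt y}$ for $y\ge0$, so $E\|Y_t\|^4\le Ee^{4\|z_t\|}<\infty$.

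(b) Let $\Omega_1=\Sigma^{-1}$ and $\Omega_2=\Delta^{-1}$, and let $J_i$ be the diagonal part of $\Omega_i$. Block inversion gives $M_i=\Omega_iJ_i^{-1}$, whence $\|M_i\|_{\rm op}\le\phi/\kappa$. Moreover,
$$
\eta=(\Omega_2-\Omega_1)J_2^{-1}+\Omega_1J_1^{-1}(J_1-J_2)J_2^{-1},
$$
and
$$
\|J_1-J_2\|_F\le\|\Omega_1-\Omega_2\|_F\le\kappa^{-2}\|\Sigma-\Delta\|_F .
$$
So $\psi\le C\|\Sigma-\Delta\|_F/\sqrt p$. For either feature map, the component of $D$ of degree two shows that $\delta\ge\|\Sigma-\Delta\|_F/(2\sqrt p)$.

(c) Let $\pi$ be the difference of the two laws of $z_t$, and put
$$
\delta_j^2=\iint x^j\,d\pi(z)\,d\pi(z')=p^{-j/2}\Big\|\int z^{\otimes j}\,d\pi\Big\|^2\ge0 .
$$
Then $\delta^2=\sum_j\delta_j^2/(j!)^2$. The coefficient of $x^j$ in $g(x)^2$ is $\binom{2j}{j}/(j!)^2\le4^j/(j!)^2$. By the Cauchy–Schwarz inequality,
$$
\Big\|\int\Phi\otimes\Phi\,d\pi\Big\|^2=\iint g(x)^2\,d\pi\,d\pi\le\sum_j\frac{4^j\delta_j^2}{(j!)^2}\le\delta\Big(\iint g(16x)\,d\pi\,d\pi\Big)^{1/2}\le C\delta .
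$$
The bound (C.1) holds whichever sides $z$ and $z'$ come from. It justifies the last step and the interchange of sums and integrals. Finally,
$$
S_1-S_2=\int\Phi\otimes\Phi\,d\pi-(\theta_1\otimes\theta_1-\theta_2\otimes\theta_2),
$$
and the term in parentheses has norm at most $2K\delta\le C\delta^{1/2}$. ∎

## D Auxiliary results

**(D.1) Hájek and Rényi (1955).** Let $X_1,X_2,\dots$ be independent and centered, with variances $v_j$. For $x>0$ and an integer $r\ge1$,
$$
P\Big(\sup_{j\ge r}\frac{|X_1+\dots+X_j|}{j}\ge x\Big)\le\frac1{x^2}\Big(\frac1{r^2}\sum_{j\le r}v_j+\sum_{j>r}\frac{v_j}{j^2}\Big).
$$
If the $X_j$ are independent and centered given $\mathcal F$, and $EX_j^2\le\bar v$, then conditioning bounds this probability by $2\bar v/(x^2r)$.

**(D.2) Two-point bound** (Tsybakov, 2009, Theorem 2.2). For any test between two laws with Kullback–Leibler divergence at most $d$, one of the two error probabilities is at least $e^{-d}/4$.

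**(D.3) Invariance principle** (Prokhorov, 1956). Consider a triangular array with i.i.d. centered entries in each row, whose row variances sum to a quantity tending to $v>0$. Under Lindeberg's condition, and hence under Lyapunov's, the interpolated partial sums converge weakly in $C[0,1]$ to $\sqrt v$ times a standard Brownian motion.

**(D.4) Argmax theorem** (van der Vaart and Wellner, 1996, Theorem 3.2.2). Suppose $\mathbb M_T\Rightarrow\mathbb M$ in the uniform norm on every compact set, and that $\mathbb M$ almost surely has upper semicontinuous paths and a unique maximizer, which is tight. Then any tight sequence of maximizers of $\mathbb M_T$ converges in law to that maximizer.

**(D.5) Vapnik–Chervonenkis inequality** (Devroye and Lugosi, 2001, Chapter 3). Suppose a class of events picks out at most $\mathcal S$ subsets of any $m$ points. For an i.i.d. sample of size $m$, the expected largest difference between empirical and true probabilities is at most a universal constant times $\{\log(2\mathcal S)/m\}^{1/2}$.

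We combine this with the fact that $k$ linear forms on $\mathbb R^j$ produce at most $(2k+1)^j$ vectors of signs in $\{-,0,+\}$. Indeed, a new form can split only those cells that meet its kernel, each into at most three. So the maximal count obeys $\mathcal S(k,j)\le\mathcal S(k-1,j)+2\mathcal S(k-1,j-1)$, and the bound follows by induction.
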